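# A Dynamic Ekeland Variational Principle: Quasistatic Evolutions without Compactness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Ekeland variational principle trades compactness for a small Lipschitz perturbation in a minimization problem. We show that the same trade is possible in a rate-independent evolution problem. Consider, on a complete metric space, a lower semicontinuous energy that is bounded from below and whose time derivative is Bochner integrable with values in the Lipschitz functions. For each initial state of finite energy, an arbitrarily small time-independent Lipschitz perturbation yields an exact energetic solution with finitely many jumps, one of which may occur at the initial time. For a residual set of bounded Lipschitz perturbations, and in Hilbert spaces also of $C^1$ perturbations, a solution exists, is unique outside a countable set of times, and is the limit of all approximate solutions. Neither compactness nor convexity is assumed. The existence theorem extends to bifunctions with the triangle inequality property and gives nested Ekeland points for perturbed vector-valued functions. It fails if Lipschitz is replaced by Hölder in the assumption on the time derivative. If that derivative is Bochner integrable with values in the bounded continuous functions, exact Ekeland points of the unperturbed energy can still be selected with finite variation.

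**KEYWORDS**
Ekeland variational principle; rate-independent system; energetic solution; generic well-posedness; vector optimization; scalarization

**AMS CLASSIFICATION**
49J53; 49K40; 47J40; 90C29

## 1. Introduction

The Ekeland variational principle (EVP) [6] replaces compactness by completeness in a minimization problem, at the price of a small Lipschitz perturbation of the objective $\varphi$. It can be read as a statement about the dynamic system $S(x)=\{y:\varphi(y)+d(x,y)\le\varphi(x)\}$: each set $S(x_0)$ contains a point $\bar x$ with $S(\bar x)=\{\bar x\}$ (see [2], and [18] for bifunctions). Bao, Gutiérrez, Novo and Ródenas-Pedregosa [1] developed this point of view for vector-valued functions. They separated an approximate principle, which needs no topology, from an exact one, which needs completeness. In these results the system is fixed and the outcome is a single point.

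Often the data move: a load is applied, the weights of a scalarization vary, or the constant in front of the distance is lowered. One then has functions $\Phi(t,\cdot)$ and systems $S_t$, and one wants a curve that obeys the principle at every instant:

$$z(t)\in S_t(z(t-)),\qquad S_t(z(t))=\{z(t)\},\qquad \forall t\in[0,T].\tag{1}$$

A step function with these properties is an *energetic solution* of the rate-independent system $(X,\Phi,d)$. This notion of quasistatic evolution, due to Mielke, Theil and Levitas [15,16], is widely used in plasticity, damage and phase transformations [13].

The existence theorems known to us rest on compactness of the sublevel sets in some topology [8,12,13], or on convexity and smoothness [15]. When these fail, as they do when microstructure forms, one keeps approximate solutions or passes to a relaxed problem [14]. Applying the EVP on a time grid is not enough. The second condition in (1) is lost between grid times, and without compactness there may be no limit as the grid is refined.

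We prove that completeness suffices after one small perturbation that does not depend on time. Let $\Phi$ be lower semicontinuous and bounded from below, and fix an initial state of finite energy.

1. If $\partial_t\Phi\in L^1(0,T;\operatorname{Lip}(X))$, then (1) has a solution with finitely many jumps for $\Phi+p$, where $p$ has arbitrarily small Lipschitz norm. This holds more generally for bifunctions with the triangle inequality property (Theorem 4.1), and it gives a vector EVP for a whole interval of constants at once (Corollary 4.6).
2. Under the same assumption, the evolution problem for $\Phi+p$ is well posed for a residual set of bounded Lipschitz functions $p$. In Hilbert spaces the same is true for $C^1$ perturbations (Theorem 5.2).
3. If instead $\partial_t\Phi\in L^1(0,T;C_b(X))$, exact solutions may fail to exist for every small Lipschitz perturbation (Example 4.8). Nevertheless, from each stable initial state there is a curve of finite variation that consists of exact Ekeland points of $\Phi$ and satisfies the energy inequality up to any prescribed error (Theorem 3.2). Such curves may not exist if $\Phi$ is only Lipschitz in $(t,x)$ (Example 3.5).

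The closest variational principles are the parametric ones of Georgiev [9] and of Deville and Procházka [4], which assume convexity in the decision variable and use perturbations that depend on the parameter. Topalova and Zlateva [19] minimize a convergent sequence of functions with one perturbation. In those works the functions to be minimized are given in advance. In (1) they depend on the past of the unknown curve, and hence on the perturbation itself.

For gradient flows, the EVP is used inside a time discretization in [17], and Ekeland-type principles are derived from an existing flow in [5]. Our Baire category argument follows the scheme of Deville, Godefroy and Zizler [3]. Its conclusion is in the spirit of the generic existence theorem of Lasota and Yorke [10] for differential equations.

Section 2 fixes the framework. Section 3 contains the approximate principles and Section 4 the exact ones. Generic well-posedness is proved in Section 5.

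## 2. Preliminaries

Throughout, $(X,d)$ is a complete metric space, $x_0\in X$ and $T>0$. We write lsc for lower semicontinuous, $d(y,Z)$ for the distance to a set, and $\operatorname{Lip}p$ for the Lipschitz constant of $p$. The space $\operatorname{Lip}(X)$ of real Lipschitz functions has the norm $\|p\|_L=|p(x_0)|+\operatorname{Lip}p$. The space $C_b(X)$ of bounded continuous functions has the supremum norm. The spaces $L^1(0,T;B)$ are Bochner spaces.

The variation of a curve $z$ on an interval $I$ is $\operatorname{Var}(z;I)$. A *step function* is a right-continuous map $z:[0,T]\to X$ that is constant on each member of a finite partition of $[0,T]$ into intervals. We put $z(0-):=x_0$.

We use the EVP in the following form [6]. If $\psi:X\to\mathbb R\cup\{+\infty\}$ is lsc and bounded from below, $\psi(x)<+\infty$ and $\beta>0$, then some $z$ satisfies $\psi(z)+\beta d(x,z)\le\psi(x)$ and $\psi(z)\le\psi+\beta d(z,\cdot)$. The perturbation can be made to vanish on a given finite set.

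**Lemma 2.1.** *Let $\psi$ be proper, lsc and bounded from below, let $Z\subseteq X$ be finite and nonempty, and let $\beta>0$. Then there exists $z\in X$ such that $\psi(z)\le\psi(y)+\beta d(y,Z\cup\{z\})$ for all $y\in X$.*

*Proof.* Let $\mu=\inf(\psi+\beta d(\cdot,Z))$. If $\mu>\inf\psi$, the EVP gives $z$ with $\psi(z)\le\mu$ and $\psi(z)\le\psi+\beta d(z,\cdot)$, as required. If $\mu=\inf\psi$, a minimizing sequence of $\psi+\beta d(\cdot,Z)$ has a subsequence converging to a point $z\in Z$, and this point minimizes $\psi$. □

Let $\mathcal L$ be the Banach space of bifunctions $k:X\times X\to\mathbb R$ that vanish on the diagonal and satisfy $\|k\|:=\sup_x\operatorname{Lip}k(x,\cdot)<+\infty$. A family $f_t:X\times X\to\mathbb R\cup\{+\infty\}$, $t\in[0,T]$, is *admissible* if, for all $t,x,y,z$:

- **(H1)** $f_t(x,x)=0$ and $f_t(x,z)\le f_t(x,y)+f_t(y,z)$.
- **(H2)** $f_t(x,\cdot)$ is lsc and bounded from below.
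- **(H3)** $f_t=f_0+\int_0^tk_r\,dr$, where $k\in L^1(0,T;\mathcal L)$.

For $p:X\to\mathbb R$ and an interval $I$ we set

$$F_t:=f_t+d,\qquad F^p_t(x,y):=F_t(x,y)+p(y)-p(x),\qquad m(I):=\int_I\|k_r\|\,dr.$$

Each $F^p_t$ satisfies the triangle inequality. If $s,t\in I$, then $F_t(x,\cdot)$ is the sum of $F_s(x,\cdot)$ and an $m(I)$-Lipschitz function vanishing at $x$. In particular, $(t,y)\mapsto F_t(x,y)$ is lsc.

An *energy* is a function

$$\Phi(t,x)=\varphi(x)+\int_0^tv_r(x)\,dr$$

that is bounded from below on $[0,T]\times X$, where $\varphi:X\to\mathbb R\cup\{+\infty\}$ is lsc and $x_0\in\operatorname{dom}\varphi$. We always assume that $\Phi$ has either *Lipschitz power*, $v\in L^1(0,T;\operatorname{Lip}(X))$, or *continuous power*, $v\in L^1(0,T;C_b(X))$. In both cases $\Phi$ is jointly lsc.

To an energy we attach $f_t(x,y)=\Phi(t,y)-\Phi(t,x)$ for $x\in\operatorname{dom}\varphi$. For other $x$ we put $f_t(x,x)=0$ and $f_t(x,y)=+\infty$ if $y\ne x$. If the power is Lipschitz, this family is admissible and $\|k_r\|=\operatorname{Lip}v_r$.

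A point $x\in\operatorname{dom}\varphi$ is *$\delta$-stable at $t$* if $F_t(x,\cdot)\ge-\delta$. For $\delta=0$ it is called *stable*, or an Ekeland point of $\Phi(t,\cdot)$.

**Definition 2.2.** Let $\delta\ge0$. A curve $z:[0,T]\to\operatorname{dom}\varphi$ of finite variation is a *$\delta$-solution*, written $z\in\operatorname{Sol}_\delta(\Phi)$, if:

- **(I)** $F_0(x_0,z(0))\le\inf F_0(x_0,\cdot)+\delta$.
- **(S)** $z(t)$ is $\delta$-stable at $t$, for all $t$.
- **(E)** $\Phi(t,z(t))+\operatorname{Var}(z;[s,t])\le\Phi(s,z(s))+\int_s^tv_r(z(r))\,dr+\delta$, for all $s\le t$.

A $0$-solution is called an *energetic solution*.

Condition (I) holds with $z(0)=x_0$ if $x_0$ is stable at $0$. Otherwise it prescribes an initial jump.

If the power is Lipschitz, energetic solutions satisfy (E) with equality, as in the usual definition [13]. To see this, add the inequalities $F_{t_{i-1}}(z(t_{i-1}),z(t_i))\ge0$ over a partition of $[s,t]$. This gives the reverse of (E) up to the error $\max_im([t_{i-1},t_i])\operatorname{Var}(z;[s,t])$, which tends to zero with the mesh.

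For a step function with values in $\operatorname{dom}\varphi$, a direct computation gives

$$\Phi(t,z(t))+\operatorname{Var}(z;[s,t])-\Phi(s,z(s))-\int_s^tv_r(z(r))\,dr=\sum_{s<r\le t}F_r(z(r-),z(r)).\tag{2}$$

The next two lemmas are versions of standard facts [13].

**Lemma 2.3.** *Let $y_n$ be $\delta_n$-stable at $t_n$, where $y_n\to y$, $t_n\to t$ and $\delta_n\to0$. Then $y$ is stable at $t$ and $\Phi(t_n,y_n)\to\Phi(t,y)$.*

*Proof.* For each $x\in\operatorname{dom}\varphi$,

$$\Phi(t,y)\le\liminf\Phi(t_n,y_n)\le\limsup\Phi(t_n,y_n)\le\Phi(t,x)+d(y,x).$$

This proves stability, and the choice $x=y$ proves the convergence. □

**Lemma 2.4.** *Let $\Phi$ have Lipschitz power, with $\Phi\ge\mu$ and $\Phi(\cdot,x_0)\le\mu+M$. Put $R=(M+2)\exp m([0,T])$ and let $0\le\delta\le1$.*

*(i) If $z$ has finite variation and satisfies (I) and (E), then*

$$\Phi(t,z(t))-\mu+d(x_0,z(0))+\operatorname{Var}(z;[0,t])\le R,\qquad\forall t.$$

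*(ii) Two such energies with the same $v,\mu,M$ that coincide where $d(x_0,x)\le2R$ have the same $\delta$-solutions.*

*Proof.* Let $V(t)=d(x_0,z(0))+\operatorname{Var}(z;[0,t])$. Conditions (I) and (E) give

$$\Phi(t,z(t))+V(t)\le\Phi(t,x_0)+2+\int_0^t(\operatorname{Lip}v_r)V(r)\,dr,$$

and (i) follows from Gronwall's lemma. By (i), $\delta$-solutions stay within distance $R$ of $x_0$, and a competitor $y$ with $d(x_0,y)>2R$ can violate neither (I) nor (S). This proves (ii). □

## 3. Approximate dynamic Ekeland variational principles

Approximate solutions are easy to obtain. The next result is the approximate incremental scheme of [14]. It is the dynamic counterpart of [1, Theorem 2.3], and it uses neither completeness nor semicontinuity.

**Proposition 3.1.** *If $\Phi$ has Lipschitz power, then $\operatorname{Sol}_\delta(\Phi)\ne\emptyset$ for every $\delta>0$. If $x_0$ is stable at $0$, this set contains a curve with $z(0)=x_0$.*

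*Proof.* Assume $\delta\le1$ and take $R$ from Lemma 2.4. Choose $0=t_0<\dots<t_N=T$ with $R\,m([t_i,t_{i+1}])\le\delta/2$. Starting from $y_{-1}=x_0$, let $y_i$ minimize $F_{t_i}(y_{i-1},\cdot)$ up to $\delta/2$, with $F_{t_i}(y_{i-1},y_i)\le0$. If $x_0$ is stable at $0$, take $y_0=x_0$. By the triangle inequality, $y_i$ is $\delta/2$-stable at $t_i$.

The step function that takes the value $y_i$ from time $t_i$ on satisfies (I), and it satisfies (E) by (2). Let $t_i\le t<t_{i+1}$. If $d(y_i,y)\ge R$, then $F_t(y_i,y)\ge0$ by Lemma 2.4(i). Otherwise $F_t(y_i,y)\ge-\delta/2-R\,m([t_i,t])\ge-\delta$. Thus (S) holds. □

The main result of this section removes the error from (S), with no perturbation and with no Lipschitz condition in the state variable.

**Theorem 3.2 (Ekeland points of finite variation).** *Let $\Phi$ be an energy with continuous power and let $x_0$ be stable at $0$. For every $\varepsilon>0$ there exists $z:[0,T]\to X$ of finite variation such that*

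- *(a) $z(0)=x_0$ and $z(t)$ is stable at $t$ for every $t\in[0,T]$,*
- *(b) (E) holds with $\delta=\varepsilon$.*

We need two propositions. In this section $\|\cdot\|$ is the supremum norm. For $0<c\le1$, $x\in\operatorname{dom}\varphi$ and $I=[a,b]$, let $v_I$ be the mean of $v$ on $I$ and put

$$G_c(t,x)=\sup_y\{\Phi(t,x)-\Phi(t,y)-c\,d(x,y)\},\qquad h_c(I,x)=\sup_{t\in I}G_c(t,x),$$

$$e(I)=\int_I\|v_r-v_I\|\,dr,\qquad\theta(I)=\int_I\|v_r\|\,dr.$$

Let $\tau=(b-a)/N$, $t_i=a+i\tau$ and $I_i=[t_{i-1},t_i]$. A *$c$-scheme on $I$* is a sequence $y_0,\dots,y_N$ such that $G_c(t_i,y_i)=0$ for all $i$ and

$$\Phi(t_i,y_{i-1})-\Phi(t_i,y_i)-c\,d(y_{i-1},y_i)\ge\tfrac12G_c(t_i,y_{i-1}),\qquad 1\le i\le N.\tag{3}$$

Its *length* is $\sum_id(y_{i-1},y_i)$. A scheme exists from every $y_0$ with $G_c(a,y_0)=0$: at each step, choose a point satisfying (3) and apply the EVP from it.

**Proposition 3.3.** *As $N\to\infty$, the sum $\sum_{i=1}^N\big(h_c(I_i,y_{i-1})+e(I_i)\big)$ tends to $0$, uniformly over all $c$-schemes on $I$ with $N$ steps.*

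*Proof.* Continuous maps are dense in $L^1$, so $\sum_ie(I_i)\to0$. On $I_i$, the function $\Phi(\cdot,x)-\Phi(\cdot,y)$ is within $2e(I_i)$ of its affine interpolant. Since $G_c(t_{i-1},y_{i-1})=0$, it follows that

$$h_c(I_i,y_{i-1})\le G_c(t_i,y_{i-1})+2e(I_i).$$

For the same reason, (3) gives $\frac12G_c(t_i,y_{i-1})\le\tau\big(v_{I_i}(y_{i-1})-v_{I_i}(y_i)\big)$. By summation by parts, the sum of the right-hand sides is at most

$$\theta(I_1)+\theta(I_N)+\int_a^{b-\tau}\|v_{r+\tau}-v_r\|\,dr,$$

which tends to $0$. □

**Proposition 3.4.** *Let $0<c<c'\le1$, $\Delta=c'-c$, $\nu=2/(2+\Delta)$ and $G_c(a,x)=0$. If $N$ is a multiple of the positive integer $Q$, the length $\ell$ of any $c'$-scheme on $I$ with $y_0=x$ satisfies*

$$\Delta\ell\le h_c(I,x)+15Q\,e(I)+6Q^{\nu-1}\theta(I).$$

*Proof.* Write $e=e(I)$, let $\ell_i$ be the length of the first $i$ steps, and put

$$\phi_i=\Phi(t_i,y_i)-\Phi(t_i,x),\qquad w_i=v_I(y_i)-v_I(x),\qquad W_i=\tau\sum_{l<i}w_l.$$

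Summing (3), using $G_c(a,x)=0$, and using $G_{c'}(t_i,y_i)=0$, we obtain respectively

$$\phi_i+c'\ell_i\le W_i+2e,\qquad\phi_i\ge-c\ell_i+i\tau w_i-2e,\qquad\phi_i\le\ell_i.\tag{4}$$

Hence $\Delta\ell_i+i\tau w_i\le W_i+4e$ and $i\tau w_i\le2\ell_i+2e$. Eliminating $\ell_i$ gives $i\tau w_i\le\nu(W_i+5e)$.

The numbers $U_i=W_i+5e$ therefore satisfy $U_{i+1}\le(1+\nu/i)U_i$ for $1\le i<N$. For $n=N/Q$ we have

$$U_n\le5e+2\theta(I)/Q,\qquad\prod_{i=n}^{N-1}(1+\nu/i)\le\exp\big(\nu(1+\log Q)\big)\le3Q^\nu.$$

Thus $U_N\le15Qe+6Q^{\nu-1}\theta(I)$. Finally $\phi_N\ge-c\ell-h_c(I,x)$, so the first inequality in (4) gives $\Delta\ell\le h_c(I,x)+U_N$. □

*Proof of Theorem 3.2.* Let $\Lambda=2\big(\Phi(0,x_0)-\inf\Phi+\theta([0,T])\big)$. Choose $1/2\le c_0<c_1<\dots<1$ and $\varepsilon_n>0$ such that $(1-c_0)\Lambda+7\sum_n\varepsilon_n\le\varepsilon$. Put $\Delta_n=c_{n+1}-c_n$ and $\nu_n=2/(2+\Delta_n)$. Choose integers $Q_n$ with $6Q_n^{\nu_n-1}\theta([0,T])\le\Delta_n\varepsilon_n$.

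We construct step functions $z^n$ and finite partitions of $[0,T)$ into cells $I=[a,b)$. On each cell, $z^n$ has a constant value $x_I$ with $G_{c_n}(a,x_I)=0$, and

$$\sum_I\big(h_{c_n}(\bar I,x_I)+15Q_n\,e(\bar I)\big)\le\Delta_n\varepsilon_n.\tag{5}$$

For $n=0$, apply the EVP to $\Phi(0,\cdot)$ from $x_0$ with constant $c_0$. From the resulting point run a $c_0$-scheme on $[0,T]$, fine enough for (5) by Proposition 3.3. Let $z^0$ take the value $y_i$ from time $t_i$ on. By summing (3), its jumps, including the one at time $0$, have total length at most $\Lambda$.

Given $z^n$, run on the closure of each cell $I$ a $c_{n+1}$-scheme from $x_I$, with a multiple of $Q_n$ steps. Put $z^{n+1}=y_{i-1}$ on $[t_{i-1},t_i)$ and $z^{n+1}(T)=z^n(T)$. By Proposition 3.3, these schemes can be taken fine enough for (5) to hold at level $n+1$. By Proposition 3.4, their lengths satisfy $\sum_I\ell_I\le2\varepsilon_n$. In particular $d(z^n(t),z^{n+1}(t))\le2\varepsilon_n$ for all $t$.

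Let $P_n=\sum_{0\le t\le T}\max\{F_t(z^n(t-),z^n(t)),0\}$. Then $P_0\le(1-c_0)\Lambda$. The new jumps inside a cell $I=[a,b)$ contribute at most $\ell_I$ to $P_{n+1}$. At $b$, with $y=z^{n+1}(b-)$,

$$F_b(y,z^n(b))\le F_b(y,x_I)+F_b(x_I,z^n(b)),\qquad F_b(y,x_I)\le h_{c_n}(\bar I,x_I)+2\ell_I.$$

Therefore $P_{n+1}\le P_n+7\varepsilon_n$, and $P_n\le\varepsilon$ for all $n$.

Now redefine $z^n(0)=x_0$. By (2), each $z^n$ satisfies (E) with $\delta=\varepsilon$. By (5), $z^n(t)$ is $\varepsilon_n$-stable at $t$. The sequence converges uniformly to a curve $z$, and Lemma 2.3 gives (a). The same lemma, lower semicontinuity of the variation and dominated convergence give (b), which implies that $z$ has finite variation. □

Some differentiability in time is needed. The next example uses a variant of Erdős' space [7].

**Example 3.5.** For $x\in\ell_1$ let $\pi(x)=\sum_{n\ge1}x_n$. Consider the closed set

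$$X=\{x\in\ell_1:\ x_n\in\{0,(-1)^n/n\}\ \forall n,\ \ 0\le\pi(x)\le1\}$$

and the Lipschitz function $\Phi(t,x)=2|\pi(x)-t|$, $t\in[0,1]$. Every $x\in X$ has infinitely many zero coordinates of each parity. So if $\pi(x)\ne t$, changing one of them gives $y\ne x$ with $\Phi(t,y)=\Phi(t,x)-2d(x,y)$. Any selection $z$ of stable points therefore satisfies $\pi(z(t))=t$. This remains true after adding to $\Phi$ a function $p$ with $\operatorname{Lip}p<1$.

Suppose that $z$ has finite variation. The variations of its coordinates are then summable, so those with index greater than some $N$ add up to less than $1$. The first $N$ coordinates are two-valued and of finite variation, hence constant on each component of the complement of a finite set. The variations of $\pi\circ z$ on these components add up to less than $1$, which contradicts $\pi(z(t))=t$.

**Remark 1.** The two scalarization processes of [1] behave differently here. Let $g:X\to\mathbb R^n$ be bounded and continuous. Theorem 3.2 applies to $\Phi(t,x)=\lambda(t)\cdot g(x)$ for every absolutely continuous path of weights $\lambda$. Example 3.5, on the other hand, is the Gerstewitz scalarization of $g=(2\pi,-2\pi)$ with cone $\mathbb R^2_+$, direction $(1,1)$ and moving reference point $(2t,-2t)$.

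## 4. Exact dynamic Ekeland variational principles

The following theorem is the central result of the paper.

**Theorem 4.1 (Exact dynamic EVP).** *Let $(f_t)$ be an admissible family on a complete metric space $X$, and let $x_0\in X$ and $\varepsilon>0$. There exist $p\in\operatorname{Lip}(X)$, with $p\ge0$ and $\|p\|_L\le\varepsilon$, and a step function $z$ such that, for every $t\in[0,T]$,*

- *(a) $F^p_t(z(t-),z(t))\le0$,*
- *(b) $F^p_t(z(t),y)>0$ for all $y\in X\setminus\{z(t)\}$.*

*Moreover, $z(0)$ minimizes $F^p_0(x_0,\cdot)$, and $z(0)=x_0$ if $F_0(x_0,\cdot)\ge0$. Such a step function also exists for $p+p'$ whenever $\operatorname{Lip}p'$ is small enough.*

Adding one Ekeland perturbation at each time step does not work, because the slopes needed can add up to the total variation of the data. We first treat time intervals of a fixed size, on which the motion cannot turn back. There the wells around successive points can be combined by a minimum instead of a sum. The outcome survives all later perturbations of small slope, in the sense of the next definition, so returns on later intervals do no harm.

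**Definition 4.2.** A *sharp chain* for $F$ on $[a,b]$, with constant $c>0$, consists of times $a=s_0<\dots<s_N=b$ and points $z_0,\dots,z_N$ such that, for $1\le j\le N$, $t\in[s_{j-1},s_j]$ and $y\in X$:

- **(C1)** $F_t(z_j,y)\ge c\,d(z_j,y)$.
- **(C2)** $F_t(z_{j-1},y)\ge\min\{c\,d(z_{j-1},y),\ F_t(z_{j-1},z_j)+c\,d(z_j,y)\}$.
- **(C3)** $F_{s_j}(z_{j-1},z_j)\le-c\,d(z_{j-1},z_j)$.

Its *mesh* is $\max_j(s_j-s_{j-1})$. It *issues from $x_0$* if $a=0$ and

- **(C0)** $F_0(x_0,y)\ge F_0(x_0,z_0)+c\,d(z_0,y)$ for all $y\in X$.

If $z_{j-1}=z_j$, then (C1) implies (C2) and (C3). By the triangle inequality, (C0) implies $F_0(z_0,y)\ge c\,d(z_0,y)$.

All four conditions are *robust*: if one of them holds for $F$ with constant $c$ and $\operatorname{Lip}p<c$, then it holds for $F^p$ with constant $c-\operatorname{Lip}p$. For (C2), one checks the two terms of the minimum separately. In the same way, if (C1) or (C2) holds at one time, it holds with half the constant at all nearby times.

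**Proposition 4.3.** *Let $m([a,b])\le1/8$ and $F_a(x,\cdot)\ge0$. For every $\varepsilon>0$ there exists $p\ge0$, with $p(x)=0$ and $\operatorname{Lip}p\le\varepsilon$, such that $F^p$ has a sharp chain on $[a,b]$ with first point $x$ and mesh at most $\varepsilon$.*

*Proof.* Let $\eta=\min\{\varepsilon/5,1/20\}$. For an integer $N$ put $t_j=a+j(b-a)/N$ and, for $0\le j<N$,

$$J_j=[t_{j-1},t_{j+1}]\cap[a,b],\qquad e_j=\inf_{\bar k\in\mathcal L}\int_{J_j}\|k_r-\bar k\|\,dr.$$

Continuous maps are dense in $L^1(0,T;\mathcal L)$, and almost every point lies in at most two of the $J_j$. So we can fix $N$ with $2(b-a)/N\le\varepsilon$, $m(J_j)\le\eta$ for all $j$, and $6\sum_je_j\le\eta$. Put $\beta=\eta/(2N+1)$. If $s,s'\in J_j$, $0\le\lambda\le1$ and $F_s(x',y)$ is finite, (H3) gives

$$F_{(1-\lambda)s+\lambda s'}(x',y)\ge(1-\lambda)F_s(x',y)+\lambda F_{s'}(x',y)-e_j\,d(x',y).\tag{6}$$

*Step 1: the induction hypothesis and a consequence.* Start from $s_0=a$, $z_0=x$ and $u_0=0$. For $1\le j\le N$ we construct times $s_j\in(t_{j-1},t_j]$, points $z_j$ and numbers $h_j\ge0$. With $Z_j=\{z_0,\dots,z_j\}$ and

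$$u_{j+1}=u_j+(\beta+6e_j)\,d(\cdot,Z_j)+\beta\,d(\cdot,Z_{j+1}),$$

they will satisfy

$$F^{u_j}_{s_j}(z_j,\cdot)\ge0\quad(j\ge0),\qquad F^{u_j}_{s_j}(z_{j-1},z_j)=-h_j\quad(j\ge1).\tag{7}$$

Note that $\operatorname{Lip}u_j\le2\eta\le1/8$.

Suppose that (7) holds up to the index $j$. For $i\le j$ let $\ell_{ij}=\sum_{i<l\le j}d(z_{l-1},z_l)$. Since $m([a,b])\le1/8$, (7) implies, for all $t\in[a,b]$,

$$f_t(z_i,y)\ge-\tfrac54d(z_i,y),\qquad f_t(z_{l-1},z_l)\le-\tfrac34d(z_{l-1},z_l).$$

By (H1) we get $F_t(z_j,y)\ge d(z_j,y)+\frac34\ell_{ij}-\frac54d(z_i,y)$. Hence the motion cannot turn back:

$$F_t(z_j,y)\le\tfrac12d(z_j,y)\ \Longrightarrow\ d(z_j,y)+\ell_{ij}\le3\,d(z_i,y)\quad\forall i\le j.\tag{8}$$

*Step 2: the induction step.* Let $j<N$ and

$$\psi(y)=\min_{s_j\le t\le t_{j+1}}F^{u_j}_t(z_j,y)+(\beta+6e_j)\,d(y,Z_j).$$

This function is lsc and vanishes at $z_j$. It is bounded from below, because $\psi\ge f_a(z_j,\cdot)$. Let $z_{j+1}$ be given by Lemma 2.1 for $\psi$, $Z_j$ and $\beta$, and put $h_{j+1}=-\psi(z_{j+1})\ge0$.

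If $h_{j+1}=0$, then $z_j$ also satisfies the conclusion of that lemma. In this case we take $z_{j+1}=z_j$ and $s_{j+1}=t_{j+1}$. Otherwise $z_{j+1}\ne z_j$, and we let $s_{j+1}$ be the first $t\in[s_j,t_{j+1}]$ at which

$$\phi(t):=F^{u_{j+1}}_t(z_j,z_{j+1})$$

equals its minimum $-h_{j+1}$. In both cases,

$$F^{u_{j+1}}_t(z_j,y)\ge-\min\{h_{j+1},\ \eta\,d(z_j,y)\},\qquad t\in[s_j,t_{j+1}],\ y\in X.\tag{9}$$

The first bound is Lemma 2.1. The second follows from (7) and $m(J_j)\le\eta$, since $u_{j+1}-u_j$ is nonnegative and vanishes at $z_j$. The triangle inequality and (9) give (7) for $j+1$. Taking $t=s_{j+1}$ and $y=z_{j+1}$ in (9) gives

$$h_{j+1}\le\eta\,d(z_j,z_{j+1}).\tag{10}$$

It remains to check that $s_{j+1}>t_j$ when $h_{j+1}>0$. Let $\rho=d(z_j,z_{j+1})$. Since $\phi(s_{j+1})<0$, implication (8) applies to $y=z_{j+1}$ and gives $\rho\le3d(z_{j+1},Z_j)$. By (7),

$$\phi(s_j)\ge(\beta+6e_j)\rho/3>2e_j\rho.$$

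Write $s_{j+1}=(1-\lambda)s_j+\lambda t_{j+1}$. By (6),

$$-h_{j+1}=\phi(s_{j+1})\ge(1-\lambda)\phi(s_j)-h_{j+1}-e_j\rho.$$

So $\lambda>1/2$ and $s_{j+1}>(s_j+t_{j+1})/2\ge t_j$. The induction is complete.

*Step 3: the wells.* Let $H_j=h_1+\dots+h_j$, with $H_0=0$, and define

$$u=u_N+\beta\,d(\cdot,Z_N),\qquad w=\min_{0\le i\le N}\big(H_i+3\eta\,d(z_i,\cdot)\big).$$

Both functions are nonnegative and vanish at $x$. Moreover $\operatorname{Lip}u\le2\eta$ and $\operatorname{Lip}w\le3\eta$.

By (10), $H_j-H_i\le\eta\ell_{ij}$ for $i\le j$. Suppose that $y$ satisfies the premise of (8). Then the terms of $w(y)$ with $i\le j$ are at least $H_j+\eta\,d(z_j,y)$, and those with $i>j$ are at least $H_{j+1}$. Taking $y=z_j$ shows that $w(z_j)=H_j$. For every such $y$ we obtain

$$w(y)-w(z_j)\ge\min\{h_{j+1},\ \eta\,d(z_j,y)\},\tag{11}$$

where the term $h_{j+1}$ is omitted if $j=N$.

Put $z_{N+1}=z_N$ and $s_{N+1}=b$. We claim that, for $0\le j\le N$,

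$$F^{u+w}_t(z_j,y)\ge\tfrac\beta3\min\{d(z_j,y),\,d(z_{j+1},y)\},\qquad t\in[s_j,s_{j+1}],\ y\in X.\tag{12}$$

If $F_t(z_j,y)>\frac12d(z_j,y)$, this follows from $\operatorname{Lip}(u+w)\le1/4$. Otherwise (8) and (11) apply. For $j<N$, the function $u-u_{j+1}$ vanishes on $Z_{j+1}$ and is at least $\beta\,d(\cdot,Z_{j+1})$. Adding (9) and (11) thus gives

$$F^{u+w}_t(z_j,y)\ge\beta\,d(y,Z_{j+1}),$$

and (8) turns this into (12). For $j=N$ the argument is the same, with (9) replaced by $F^{u_N}_t(z_N,y)\ge-\eta\,d(z_N,y)$.

Furthermore, $F^{u+w}_t(z_j,z_{j+1})=F^{u_{j+1}}_t(z_j,z_{j+1})+h_{j+1}$ for $j<N$. By the choice of $s_{j+1}$, if $z_{j+1}\ne z_j$ then

$$F^{u+w}_t(z_j,z_{j+1})>0\ \text{ on }[s_j,s_{j+1}),\qquad F^{u+w}_{s_{j+1}}(z_j,z_{j+1})=0.\tag{13}$$

*Step 4: the sharp chain.* We work with $F^{u+w}$. If $z_{j+1}=z_j$, then (12) is (C1) for $z_j$ on $[s_j,s_{j+1}]$.

Let $z_{j+1}\ne z_j$ and $s_j<s'<s_{j+1}$. By (13), joint lower semicontinuity and compactness of $[s_j,s']$, the values $F^{u+w}_t(z_j,y)$ have a positive lower bound for $t\in[s_j,s']$ and $y$ in some ball around $z_{j+1}$. Outside that ball, $d(z_{j+1},y)$ is at least a fixed positive multiple of $d(z_j,y)$. Together with (12), this shows that $z_j$ satisfies (C1) on $[s_j,s']$ with some positive constant.

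In particular, every $z_j$ satisfies (C1) at time $s_j$. Also, by (12) and (13), the pair $(z_j,z_{j+1})$ satisfies (C2) at time $s_{j+1}$. So for each $j$ with $z_{j+1}\ne z_j$ we can choose $s'$ so close to $s_{j+1}$ that (C1) for $z_{j+1}$ and (C2) for $(z_j,z_{j+1})$ hold on $[s',s_{j+1}]$. We insert this time $s'$ in the list, with the point $z_j$. If $s_N=b$, we drop the last, degenerate interval.

The resulting chain satisfies (C1) and (C2), and its mesh is at most $\varepsilon$. Finally let $p=u+(1-\zeta)w$ with $\zeta>0$ small. By robustness, (C1) and (C2) hold for $F^p$. Whenever $z_{j+1}\ne z_j$, we have $F^p_{s_{j+1}}(z_j,z_{j+1})=-\zeta h_{j+1}<0$. So (C3) holds after lowering the constant. □

**Proposition 4.4.** *For every $\varepsilon>0$ there exists $p\ge0$ with $\|p\|_L\le\varepsilon$ such that $F^p$ has a sharp chain on $[0,T]$ that issues from $x_0$ and has mesh at most $\varepsilon$. If $F_0(x_0,\cdot)\ge0$, its first point is $x_0$.*

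*Proof.* Apply the EVP to $F_0(x_0,\cdot)$ from $x_0$, with a constant $\beta>0$. The resulting point $z_0$ satisfies $F_0(x_0,z_0)+\beta d(x_0,z_0)\le0$. Hence $d(x_0,z_0)\le-\inf f_0(x_0,\cdot)$, and $z_0=x_0$ if $F_0(x_0,\cdot)\ge0$. For small $\beta$, the function $p_0=2\beta\,d(z_0,\cdot)$ has $\|p_0\|_L\le\varepsilon/2$, and $F^{p_0}$ satisfies (C0) with constant $\beta$.

Split $[0,T]$ into $n$ intervals $I$ with $m(I)\le1/8$, and treat them in order. Let $[a,b]$ be the next one. Let $\tilde p\ge0$ be the perturbation built so far, and let $c$ and $x$ be the constant and the last point of the chain built so far. At the start these are $p_0$, $\beta$ and $z_0$.

The family obtained by perturbing $f_t$ with $\tilde p$ is admissible with the same $k$, and $F^{\tilde p}_a(x,\cdot)\ge0$. By Proposition 4.3 there is $p'\ge0$ with $\|p'\|_L<\min\{c,\varepsilon/(2n)\}$ such that $F^{\tilde p+p'}$ has a sharp chain on $[a,b]$ with first point $x$ and mesh at most $\varepsilon$. By robustness, (C0) and the earlier chain persist for $F^{\tilde p+p'}$. We concatenate the two chains and continue. After $n$ steps the proof is complete. □

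*Proof of Theorem 4.1.* Take $p$ and the chain from Proposition 4.4. If $z_{j-1}=z_j$, let $z=z_j$ on $[s_{j-1},s_j]$. Otherwise the function $t\mapsto F^p_t(z_{j-1},z_j)$ is finite and continuous. It is positive at $s_{j-1}$ by (C0) or (C1), and negative at $s_j$ by (C3). Let $\sigma_j$ be its first zero in this interval, and put $z=z_{j-1}$ on $[s_{j-1},\sigma_j)$ and $z=z_j$ on $[\sigma_j,s_j]$.

Assertion (a) for $t>0$ holds by construction. Assertion (a) for $t=0$ and the minimality of $z(0)$ follow from (C0). Assertion (b) follows from (C2) before $\sigma_j$ and from (C1) afterwards. By robustness, the same construction works for $p+p'$ if $\operatorname{Lip}p'$ is smaller than the constant of the chain. □

By (2), the scalar case gives an existence theorem for quasistatic evolutions.

**Corollary 4.5.** *Let $\Phi$ be an energy with Lipschitz power and let $\varepsilon>0$. There exists $p\ge0$ with $\|p\|_L\le\varepsilon$ such that $\Phi+p$ has an energetic solution that is a step function. If $x_0$ is stable at $0$ for $\Phi$, this solution starts at $x_0$.*

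**Remark 2.** Corollary 4.5 applies in every Banach space to $\Phi(t,x)=\varphi(x)-\langle l(t),x\rangle$, provided that $\varphi$ is lsc in the norm topology, $l\in W^{1,1}(0,T;X^*)$ and $\Phi$ is bounded from below. For instance, let $X=L^1(\Omega;\mathbb R^n)$ with $|\Omega|<\infty$, and let $\varphi(x)=\int_\Omega W(x)+K(x)$. Here $W\ge0$ is lsc with bounded effective domain, and $K\ge0$ is any continuous interaction energy. No convexity of $W$ and no gradient term are required.

Next we consider vector-valued functions in the algebraic setting of [1]. Let $Y$ be a real linear space, $D\subseteq Y$ a convex cone and $q\in D\setminus(-D)$. We write $y\le_Dy'$ if $y'-y\in D$. Assume that $D$ is $q$-vectorially closed, that is, $y\in D$ whenever $y+rq\in D$ for all $r>0$.

**Corollary 4.6 (Nested vector EVP).** *Let $g:X\to Y$ have closed sublevel sets $\{x:g(x)\le_Dy\}$. Suppose that, for some $M>0$, no $x\in X$ satisfies $g(x)\le_Dg(x_0)-Mq$. Let $0<\varepsilon\le\gamma_0<\gamma_1$. Then there exist $p:X\to\mathbb R$ with $\operatorname{Lip}p\le\varepsilon$ and points $\bar x_\gamma$, $\gamma\in[\gamma_0,\gamma_1]$, forming a finite set, such that $\tilde g=g+pq$ satisfies*

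- *(a) $\tilde g(\bar x_\gamma)+\gamma\,d(x,\bar x_\gamma)q\le_D\tilde g(x)$ for $x=x_0$ and for every $x=\bar x_{\gamma'}$ with $\gamma'\ge\gamma$,*
- *(b) $\tilde g(x)+\gamma\,d(\bar x_\gamma,x)q\not\le_D\tilde g(\bar x_\gamma)$ for all $x\in X\setminus\{\bar x_\gamma\}$.*

*Proof.* The Gerstewitz functional $\xi(y)=\inf\{r:y\le_Drq\}$ satisfies $\xi(0)=0$, and $\xi(y)\le r$ if and only if $y\le_Drq$. Equip the closed set $X'=\{x:g(x)\le_Dg(x_0)\}$ with the metric $\gamma_0d$. Put $T=\gamma_1-\gamma_0$ and

$$f_t(x,y)=\xi(g(y)-g(x))+(T-t)\,d(x,y).$$

On $X'$ this family is bounded from below by $-M$, and it is admissible. Apply Theorem 4.1 with $\varepsilon/\gamma_0$, extend $p$ to $X$ with the same Lipschitz constant, and put $\bar x_\gamma=z(\gamma_1-\gamma)$.

Since $F^p_t$ is nonincreasing in $t$, adding the jump inequalities up to time $\gamma_1-\gamma$ gives (a). Theorem 4.1(b) gives (b) for $x\in X'$. Any $x$ violating (b) satisfies $g(x)\le_Dg(\bar x_\gamma)$, because $\operatorname{Lip}p\le\gamma$, and so it lies in $X'$. □

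The perturbation in Corollary 4.5 cannot be omitted.

**Example 4.7.** Let $X=\{0,1,2,\dots\}$ with the discrete metric, $x_0=0$ and $T=2$. Put $\Phi(t,0)=0$ and $\Phi(t,n)=1/n-t$ for $n\ge1$. The power is Lipschitz. An energetic solution has $z(0)=0$ by (I), and $z(t)\ne0$ for $t>1$ by (S). If $z(t)=n\ge1$, then (E) gives $t\ge1+1/n$. So $z$ takes infinitely many values as $t\downarrow1$, and its variation is infinite. Hence there is no energetic solution.

The Lipschitz condition on the power cannot be replaced by a Hölder condition of any exponent less than one, even for energies that are linear in time.

**Example 4.8.** Let $0<\alpha<1$ and $\gamma=1/(1-\alpha)$, and let $(\mathbf e_n)$ be the unit vectors of $\ell_1$. Consider

$$X=\{0\}\cup\{r\mathbf e_n:n\ge1,\ 1/n\le r\le1\},\qquad\Phi(t,x)=-t\|x\|^\alpha,$$

with $x_0=0$ and $T=1$. We show that $\Phi+p$ has no energetic solution if $L:=\operatorname{Lip}p<(\alpha/4)^\gamma$.

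Suppose that $z$ is one, and let $\rho(t)=\|z(t)\|$. By (I), $z(0)=0$. Let $0<t<1/2$. Condition (E) gives $(1-L)\rho(t)\le t\rho(t)^\alpha$, so $\rho(t)<1$. The origin is not stable at $t$, and stability against small outward moves gives $t\alpha\rho(t)^{\alpha-1}\le1+L$. Therefore

$$(\alpha t/2)^\gamma\le\rho(t)\le(2t)^\gamma.$$

Let $0<s<t<1/2$, and suppose that $z(s)$ lies on the ray of $\mathbf e_n$ while $z(t)$ lies on another ray. Combine (E) on $[s,t]$ with the stability of $z(s)$ against $\max\{\rho(s),\rho(t)\}\mathbf e_n$. This gives

$$2\min\{\rho(s),\rho(t)\}\le t-s+2L\max\{\rho(s),\rho(t)\},$$

and so $2(\alpha s/2)^\gamma\le t-s+2L(2t)^\gamma$. This inequality fails when $s$ and $t$ are close to a given point of $(0,1/2)$. The ray containing $z(t)$ is therefore locally constant, hence constant, on $(0,1/2)$. This contradicts $\rho(t)\to0$ as $t\downarrow0$.

## 5. Generic well-posedness

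Sharp chains also control all approximate solutions. This leads to uniqueness and to smooth perturbations. For curves of finite variation put

$$\varrho(z,z')=d(z(0),z'(0))+\int_0^Td(z(t),z'(t))\,dt,\qquad\omega(\Phi)=\lim_{\delta\downarrow0}\operatorname{diam}_\varrho\operatorname{Sol}_\delta(\Phi).$$

**Definition 5.1.** A Banach space $\mathcal P\subseteq C_b(X)$ with $\|\cdot\|_\infty\le\|\cdot\|_{\mathcal P}$ is a *perturbation space* if there is $C>0$ such that each bounded Lipschitz function $u$ is a uniform limit of functions $p\in\mathcal P$ with $\|p\|_{\mathcal P}\le C(\|u\|_\infty+\operatorname{Lip}u)$.

The space $\operatorname{Lip}_b(X)$ of bounded Lipschitz functions, with the norm $\|p\|_\infty+\operatorname{Lip}p$, is a perturbation space. If $X$ is a Hilbert space, so is its subspace of $C^1$ functions. Indeed, the Lasry–Lions regularization [11] approximates a bounded Lipschitz function uniformly by $C^1$ functions without increasing its bound or its Lipschitz constant.

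**Theorem 5.2 (Generic well-posedness).** *Let $\Phi$ be an energy with Lipschitz power on a complete metric space, and let $\mathcal P$ be a perturbation space. Then $\{p\in\mathcal P:\omega(\Phi+p)=0\}$ is a dense $G_\delta$ subset of $\mathcal P$. For each $p$ in this set:*

- *(a) $\Phi+p$ has an energetic solution $z$, and $z(0)=x_0$ if $x_0$ is stable at $0$ for $\Phi+p$,*
- *(b) every energetic solution of $\Phi+p$ coincides with $z$ outside a countable set of times,*
- *(c) $\varrho(z^n,z)\to0$ whenever $z^n\in\operatorname{Sol}_{\delta_n}(\Phi+p)$ and $\delta_n\to0$.*

*In $\operatorname{Lip}_b(X)$, the functions $p$ for which some energetic solution of $\Phi+p$ is a step function contain a dense open set.*

The proof uses two propositions, in which $\Phi$ has Lipschitz power.

**Proposition 5.3.** *Suppose that the family attached to $\Phi$ has a sharp chain $(s_j,z_j)$ on $[0,T]$ issuing from $x_0$. Then there is $C$ such that $d(z(s_j),z_j)\le C\delta$ for all $j$, all $\delta>0$ and all $z\in\operatorname{Sol}_\delta(\Phi)$.*

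*Proof.* Below, $O(\delta)$ denotes a bound whose constant depends only on $\Phi$ and the chain. If $x\in\operatorname{dom}\varphi$ and $s\le t$, then (E) and the $\delta$-stability of $z(s)$ give

$$F_t(x,z(t))\le2d(x,z(s))+2\delta+\int_s^t(\operatorname{Lip}v_r)\,d(x,z(r))\,dr.\tag{14}$$

All points $z_j$ lie in $\operatorname{dom}\varphi$, by (C0) and (C3). By (I) and (C0), $c\,d(z(0),z_0)\le\delta$.

For the induction step write $[s,s']=[s_{j-1},s_j]$, $x=z_{j-1}$ and $x'=z_j$. Assume $d(z(s),x)=O(\delta)$. Let

$$B=\{t\in[s,s']:F_t(x,z(t))<c\,d(x,z(t))\},\qquad\sigma=\inf(B\cup\{s'\}).$$

For $t\in[s,\sigma]\setminus B$, (14) and Gronwall's lemma give $d(x,z(t))=O(\delta)$. For these $t$ we also have $F_t(x,z(t))\ge0$ and $F_t(z(t),x')\ge-\delta$. Adding these two inequalities gives

$$F_t(x,x')\ge-\delta-2d(x,z(t))=-O(\delta).$$

It follows that $F_\sigma(x,x')\ge-O(\delta)$. This is by continuity if $\sigma>s$, and by the stability of $x$ at $s$ if $\sigma=s$.

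If $B$ is empty, (C3) now gives $d(x,x')=O(\delta)$, and so $d(z(s'),x')=O(\delta)$.

Otherwise choose $t^*\in B$ so close to $\sigma$ that $F_{t^*}(x,x')\ge F_\sigma(x,x')-\delta$ and the integral in (14) over $[\sigma,t^*]$ is at most $\delta$. Since $t^*\in B$, (C2) and (14) give

$$F_{t^*}(x,x')+c\,d(x',z(t^*))\le F_{t^*}(x,z(t^*))\le O(\delta).$$

Thus $d(x',z(t^*))=O(\delta)$. Apply (14) to $x'$ from time $t^*$. By (C1) and Gronwall's lemma, $d(x',z(s'))=O(\delta)$. □

**Proposition 5.4.** *If $\omega(\Phi)=0$, then assertions (a)–(c) of Theorem 5.2 hold with $p=0$.*

*Proof.* Choose $1\ge\delta_n\downarrow0$ with $\operatorname{diam}_\varrho\operatorname{Sol}_{\delta_n}(\Phi)\le2^{-n}$. By Proposition 3.1, choose $z^n\in\operatorname{Sol}_{\delta_n}(\Phi)$, with $z^n(0)=x_0$ if $x_0$ is stable at $0$. Since $\sum_n\varrho(z^n,z^{n+1})<\infty$, the points $z^n(t)$ converge to a limit $z(t)$ on a set $A$ of full measure that contains $0$.

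By Lemma 2.4, $z$ has finite variation on $A$. So for $t\notin A$ we can define $z(t)$ as its left limit along $A$. Lemma 2.3, applied first on $A$ and then to these left limits, gives (S) with $\delta=0$ at all times. Condition (I) also passes to the limit.

For $t_0<\dots<t_l$ in $A$, Lemma 2.3 and dominated convergence give

$$\Phi(t_l,z(t_l))+\sum_{i=1}^ld(z(t_{i-1}),z(t_i))\le\Phi(t_0,z(t_0))+\int_{t_0}^{t_l}v_r(z(r))\,dr.$$

Approximating from the left and using Lemma 2.3 again, we obtain this inequality for arbitrary times. Taking the supremum over the intermediate times gives (E). This proves (a).

Every energetic solution belongs to all the sets $\operatorname{Sol}_\delta(\Phi)$. This proves (c). It also shows that two energetic solutions agree almost everywhere, hence at all their common continuity points. As they have finite variation, (b) follows. □

*Proof of Theorem 5.2.* For $p,p'\in C_b(X)$ we have

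$$\operatorname{Sol}_\delta(\Phi+p')\subseteq\operatorname{Sol}_{\delta+2\|p-p'\|_\infty}(\Phi+p).$$

So the sets $U_n=\{p\in C_b(X):\omega(\Phi+p)<1/n\}$ are open in $C_b(X)$, and $U_n\cap\mathcal P$ is open in $\mathcal P$. By Baire's theorem and Proposition 5.4, it suffices to prove that $U_n\cap\mathcal P$ is dense in $\mathcal P$.

Fix $p_0\in\mathcal P$ and put $\Psi=\Phi+p_0$. Choose the constants $\mu,M,R$ of Lemma 2.4 so that they serve for all energies $\Psi+u$ with $u$ continuous, $u\ge-1$ and $u(x_0)\le2$. Let $0<\varepsilon\le1$. Take $p$ and a sharp chain $(s_j,z_j)$ from Proposition 4.4, applied to $\Psi$, and define

$$\hat p=\min\{p,\ \varepsilon(1+2R)\}.$$

Then $\hat p=p$ where $d(x_0,\cdot)\le2R$. By Lemma 2.4(ii), $\Psi+\hat p$ and $\Psi+p$ have the same $\delta$-solutions for $\delta\le1$.

Let $z,z'$ be two of them and let $t\in I_j=[s_{j-1},s_j]$. Proposition 5.3 gives

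$$d(z(t),z'(t))\le2C\delta+\operatorname{Var}(z;I_j)+\operatorname{Var}(z';I_j).$$

The mesh is at most $\varepsilon$, and both total variations are at most $R$. Hence $\varrho(z,z')\le2C\delta(1+T)+2R\varepsilon$, and so $\omega(\Psi+\hat p)\le2R\varepsilon$.

Thus $p_0+\hat p\in U_n$ for small $\varepsilon$. Since $U_n$ is open in $C_b(X)$ and $\|\hat p\|_\infty+\operatorname{Lip}\hat p\le\varepsilon(2+2R)$, Definition 5.1 provides points of $U_n\cap\mathcal P$ arbitrarily close to $p_0$ in $\mathcal P$.

Finally, let $\mathcal P=\operatorname{Lip}_b(X)$ and let $p'\in\mathcal P$ have small norm. By robustness, the chain is sharp for $\Psi+p+p'$. As in the proof of Theorem 4.1, this energy has an energetic solution that is a step function. By Lemma 2.4(ii), it is also a solution for $\Psi+\hat p+p'$. This gives an open set of such perturbations arbitrarily close to $p_0$. □

**Remark 3.** The exceptional times in (b) cannot be avoided, because a step solution remains a solution when its value at a positive jump time is replaced by its left limit. Also, a countable intersection of residual sets is residual, so one perturbation serves for countably many loadings and initial states at once.

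## 6. Conclusions

For lsc energies that are bounded from below and have Lipschitz power, completeness of the state space yields exact quasistatic evolutions after a small time-independent perturbation. Generically the evolution is also essentially unique and stable under approximation. The existence result extends to admissible families of bifunctions. With continuous power, exact stability at all times can still be achieved along a curve of finite variation, but exact energetic solutions may fail to exist for all small Lipschitz perturbations.

The perturbation depends on the loading and on the initial state, and we do not claim that the perturbed solutions converge as it tends to zero. Two questions remain open. The first is whether (H3) can be weakened to continuity in time with respect to the norm of $\mathcal L$. The second is whether ordinary lower semicontinuity can be replaced by the strictly decreasing lower semicontinuity of [1].

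## References

[1] Bao, TQ, Gutiérrez, C, Novo, V, Ródenas-Pedregosa, JL. Exact and approximate vector Ekeland variational principles. Manuscript, version of October 8, 2020.

[2] Dancs, S, Hegedüs, M, Medvegyev, P. A general ordering and fixed-point principle in complete metric space. Acta Sci. Math. 1983;46:381–388.

[3] Deville, R, Godefroy, G, Zizler, V. A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions. J. Funct. Anal. 1993;111:197–212.

[4] Deville, R, Procházka, A. A parametric variational principle and residuality. J. Funct. Anal. 2009;256:3568–3587.

[5] Domínguez Corella, A. Metric gradient flows and variational principles. 2026; arXiv:2608.01262.

[6] Ekeland, I. On the variational principle. J. Math. Anal. Appl. 1974;47:324–353.

[7] Erdős, P. The dimension of the rational points in Hilbert space. Ann. of Math. 1940;41:734–736.

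[8] Francfort, G, Mielke, A. Existence results for a class of rate-independent material models with nonconvex elastic energies. J. Reine Angew. Math. 2006;595:55–91.

[9] Georgiev, PG. Parametric Borwein–Preiss variational principle and applications. Proc. Amer. Math. Soc. 2005;133:3211–3225.

[10] Lasota, A, Yorke, JA. The generic property of existence of solutions of differential equations in Banach space. J. Differential Equations 1973;13:1–12.

[11] Lasry, JM, Lions, PL. A remark on regularization in Hilbert spaces. Israel J. Math. 1986;55:257–266.

[12] Mainik, A, Mielke, A. Existence results for energetic models for rate-independent systems. Calc. Var. Partial Differential Equations 2005;22:73–99.

[13] Mielke, A, Roubíček, T. Rate-Independent Systems: Theory and Application. New York: Springer; 2015.

[14] Mielke, A, Roubíček, T, Stefanelli, U. Γ-limits and relaxations for rate-independent evolutionary problems. Calc. Var. Partial Differential Equations 2008;31:387–416.

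[15] Mielke, A, Theil, F. On rate-independent hysteresis models. NoDEA Nonlinear Differential Equations Appl. 2004;11:151–189.

[16] Mielke, A, Theil, F, Levitas, VI. A variational formulation of rate-independent phase transformations using an extremum principle. Arch. Ration. Mech. Anal. 2002;162:137–177.

[17] Muratori, M, Savaré, G. Gradient flows and Evolution Variational Inequalities in metric spaces. I: Structural properties. J. Funct. Anal. 2020;278:108347.

[18] Oettli, W, Théra, M. Equivalents of Ekeland's principle. Bull. Austral. Math. Soc. 1993;48:385–392.

[19] Topalova, H, Zlateva, N. Simultaneous perturbed minimization of a convergent sequence of functions. 2023; arXiv:2310.19749.
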